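# A Short Proof of Fairlet Acceleration: Static and Dynamic

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent theorem (Anonymous, 2026) converts any polynomial-time $\alpha$-approximation for weighted $(r,b)$-fairlet decomposition in $\mathbb R^d$ into an algorithm with running time $\tilde O(n^{1+d\epsilon})$ and expected ratio $(\alpha d(r+b))^{O(1/\epsilon)}$. We give a short, self-contained proof. Solving the grid cells independently and assembling their solutions from the bottom up reduces the analysis to two applications of one greedy lemma, followed by a sum over levels. The ratio improves to $\alpha\cdot\mathrm{poly}(d,r+b)/\epsilon$. Running the same algorithm lazily also proves the dynamic theorem of that paper, with polynomial in place of exponential dependence on $1/\epsilon$ in the ratio.

## 1 Introduction

In fair $k$-median, a set of red and blue points must be clustered cheaply so that, in every cluster, the ratio between the two colors lies in $[r/b,\,b/r]$. Chierichetti et al. (2017) reduced this problem to ordinary $k$-median by first partitioning the input into small balanced sets, called *fairlets*. For $(r,b)=(1,t)$ they found an $O(t)$-approximate fairlet decomposition by a minimum-cost flow, which takes at least quadratic time. Backurs et al. (2019) achieved near-linear time with ratio $O_{r,b}(d\log n)$.

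Anonymous (2026) showed that a constant ratio is possible in almost-linear time. Their proof, the only one we know, follows the errors of a top-down recursion through a simultaneous induction on two quantities and loses a constant factor at each level. We show that a different order of computation removes both the induction and the loss.

**Our Contributions.** We prove their main theorem in the following stronger form.

**Theorem 1.1** (Acceleration framework). *Assume that an $\alpha$-approximate $(r,b)$-fairlet decomposition of $m$ weighted points in $\mathbb R^2$, of total weight $W$, can be found in time $\tilde O(\mathrm{poly}(m)+W)$. Then an $(r,b)$-fairlet decomposition of $n$ points in $\mathbb R^2$ with expected approximation ratio $O(\alpha(r+b)^{10}/\epsilon)$ can be found in time $\tilde O(n^{1+2\epsilon})$.*

The complete proof, in every dimension, is in Sections 2 and 3 and relies on no outside result. The method also gives their dynamic theorem, whose original ratio was $t^{O(1/\epsilon)}$.

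**Theorem 1.2** (Dynamic implementation). *For every fixed integer $t>1$, a $(1,t)$-fairlet decomposition of points in $\mathbb R^2$ with expected approximation ratio $O(t^{12}/\epsilon)$ can be maintained in amortized time $O(n^\epsilon)$ per insertion or deletion.*

### 1.1 Technical Overview

**Static Framework.** Like Anonymous (2026), we use $O(1/\epsilon)$ nested random grids and, in each cell, call the given algorithm on points rounded to the next finer grid. In their algorithm, a cell receives only the points that its ancestors left unused. The ancestors' choices can raise the optimum of the cell, which raises the number of points the cell uses, which in turn raises the optima below it.

Our cells ignore their ancestors. Each cell calls the given algorithm on a largest balanced subset of *all* the input points it contains, so every call can be compared directly with one global optimum. A cell and its children may now claim the same points. The parent gets priority, and a greedy repair regroups a proportional number of points inside each child. A repair never changes the input of any call, so the losses of the levels add.

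**Dynamic Implementation.** The repair works equally well on an outdated solution. We therefore leave each level alone until the updates it has missed become significant, and then recompute it and the coarser levels. This replaces the cost perturbation, the analysis of augmenting paths, and the queues for unbalanced inputs in the original proof.

### 1.2 Related Work

Rounding to a shallow hierarchy of random grids goes back to the matching algorithm of Agarwal & Varadarajan (2004). Indyk (2007) estimated the matching cost by a sum of independent subproblems, one per cell. Goranci et al. (2025) maintain an $O(1/\epsilon)$-approximate matching by passing excess points up such a hierarchy. Our algorithm carries these ideas from matchings to fairlets, where the excess alone is not enough: a parent may also need points from a child that is already balanced.

The counting behind our repair lemma is that a fairlet with slack has at least one unit of it. This idea appears in Backurs et al. (2019, Section 4.1) and in the stability lemma of Anonymous (2026, Lemma D.1). Our lemma is a constructive version of the latter that treats all changed points at once. Lazy recomputation is standard (Bentley & Saxe, 1980; Gupta & Peng, 2013). In a different direction, Vakilian (2026) repairs cluster loads on a tree to obtain a polynomial-time $O(\log k)$-approximation for fair $k$-median with many colors.

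## 2 Preliminaries

Let $P=R\cup B$ be a set of $n$ red and blue points in $\mathbb R^d$. Several points may share a location, and a point of integer weight $\mu$ stands for $\mu$ such copies. As in Anonymous (2026), the aspect ratio is polynomial: after translating and scaling, nonzero distances are at least $1$ and $P\subseteq[0,\Delta]^d$ with $\Delta=\mathrm{poly}(n)$. We fix $\epsilon\in(0,1]$ and integers $1\le r\le b$, and put $s=r+b$. The notation $\tilde O$ hides factors polynomial in $d$ and $\log n$.

**Definition 2.1** (Balance). A set $S$ is *balanced* if both
$$\varphi(S)=b|S\cap B|-r|S\cap R|\qquad\text{and}\qquad\psi(S)=b|S\cap R|-r|S\cap B|$$
are nonnegative. Its *excess* $e(S)$ is the least number of points whose removal makes it balanced.

Disjoint unions of balanced sets are balanced. If $S$ has $x$ points of one color and $y\ge x$ of the other, a largest balanced subset keeps the $x$ minority points and $\min\{y,\lfloor bx/r\rfloor\}$ of the others.

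**Definition 2.2** (Fairlet decomposition). A *fairlet* is a nonempty balanced set of at most $s$ points. A *packing* $\mathcal F$ is a family of disjoint fairlets, and it is a *decomposition* of its union $\bigcup\mathcal F$. A fairlet $F$ with center $c\in\mathbb R^d$ has $\mathrm{cost}(F)=\sum_{p\in F}\|p-c\|_2$. The least total cost of a decomposition of $P$ is $\mathrm{opt}(P)$.

**Lemma 2.3** (Splitting; Chierichetti et al., 2017). *Every balanced set can be split into fairlets in linear time.*

*Proof.* Let the color counts be $x\le y$, so that $ry\le bx$. If $x\le r$, then $y\le b$, and the set is empty or a fairlet. Otherwise remove a fairlet with $r$ minority and $r+\min\{y-x,\,b-r\}$ majority points. The remaining counts are either equal, or are $x-r\le y-b$ with $r(y-b)\le b(x-r)$. The remainder is thus balanced, and we repeat. ∎

Since the pieces of a set can keep its center, $\mathrm{opt}(P)$ is also the optimum over *fair* decompositions, whose balanced parts may have any size.

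It is convenient to work without centers. The *width* $w(F)$ is the sum of the $d$ side lengths of the bounding box of $F$. The width of a packing is the sum over its members. We have $w(F)\le\sum_{p\in F}\|p-c\|_1$ for every $c$, and any two points of $F$ are within distance $w(F)$. So for a fairlet $F$,
$$w(F)\le\sqrt d\,\mathrm{cost}(F)\ \text{ for every center},\qquad \mathrm{cost}(F)\le s\,w(F)\ \text{ for every center in }F.\tag{1}$$

## 3 Static Acceleration Framework

We prove Theorem 1.1 in general dimension.

**Theorem 3.1.** *Let WeightedFairlet be an algorithm that finds an $\alpha$-approximate $(r,b)$-fairlet decomposition of any balanced set of $m$ weighted points in $\mathbb R^d$, of total weight $W$, in time $\tilde O(m^\gamma+W)$ for a constant $\gamma\ge1$. Then a randomized algorithm decomposes any balanced set $P\subseteq\mathbb R^d$ of $n$ points into fairlets in time $\tilde O(n^{1+d\epsilon})$, with expected cost $O(\alpha d^3s^{10}/\epsilon)\cdot\mathrm{opt}(P)$.*

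Since $s\ge2$, this ratio is at most $(\alpha ds)^{O(1/\epsilon)}$, the bound in Theorem 3.1 of Anonymous (2026). Both the algorithm and its analysis rest on the following lemma.

**Lemma 3.2** (Repair). *Let $\mathcal G$ be a packing, let $S$ be a balanced set, and let $\delta=|S\,\triangle\,\bigcup\mathcal G|$. In linear time one can find a decomposition $\mathrm{Repair}(\mathcal G,S)$ of $S$ that consists of members of $\mathcal G$ and at most $s^3\delta/2$ new fairlets.*

*Proof.* Discard the members of $\mathcal G$ that are not contained in $S$. The set $U$ of uncovered points of $S$ then has size at most $s\delta$.

Suppose that $U$ is unbalanced, say $\varphi(U)<0$. Then $\psi(U)\ge0$, because $\varphi(U)+\psi(U)=(b-r)|U|$. As long as $\varphi(U)<0$, some remaining fairlet $F$ has $\varphi(F)\ge1$, because $\varphi$ is additive and integral and $\varphi(S)\ge0$. Discard $F$ and add its points to $U$. This does not decrease $\psi(U)$.

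Initially $\varphi(U)\ge-rs\delta$, so $U$ is balanced after at most $rs\delta$ steps. At that point $|U|\le(1+rs)s\delta\le s^3\delta$. Split $U$ by Lemma 2.3, and note that every fairlet has at least two points. ∎

**Static Algorithm Description.** We may assume $n\ge\max\{d,2^{\gamma/\epsilon}\}$, since smaller inputs can go directly to WeightedFairlet. Put $q=\lfloor n^{\epsilon/\gamma}\rfloor\ge2$ and $\ell_i=q^i/d$. Let $K$ be the least index with $\ell_K\ge\Delta$, and let $L=K+1=O(1/\epsilon)$. Translate $P$ by a uniformly random vector in $[0,\ell_K)^d$.

The *cells of level $i$* are the cubes $\ell_i(v+[0,1)^d)$ with $v\in\mathbb Z^d$. For $i\ge1$, each has $q^d$ *children* of level $i-1$. All points in a cell of level $0$ share one location, and at every level above $K$ a single cell contains $P$. To *round* a point at level $i$ is to move it to the lowest corner of its level-$i$ cell.

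For a cell $C$, let $P_C=P\cap C$, and let $Q_C$ be a largest balanced subset of $P_C$. Round $i$ of the algorithm, for $i=0,\dots,L$, builds a decomposition $\mathcal F_C$ of $Q_C$ in each nonempty cell of level $i$. Round $0$ uses Lemma 2.3. Round $i\ge1$ does the following in each cell $C$.

1. Round $Q_C$ at level $i-1$ and call WeightedFairlet. Replacing rounded copies by the original points gives a decomposition $\mathcal A_C$ of $Q_C$.
2. Let $\mathcal X_C$ consist of the members of $\mathcal A_C$ that meet at least two children. For each child $D$, let $S_D$ be the union of the members of $\mathcal A_C$ inside $D$, which is a balanced set. Put
$$\mathcal F_C=\mathcal X_C\ \cup\ \bigcup_D\mathrm{Repair}(\mathcal F_D,S_D).$$

Let $\mathcal F_i$ be the union of the packings $\mathcal F_C$ over the cells of level $i$. Since $P$ is balanced, $\mathcal F_L$ is a decomposition of $P$. We output it, centering each fairlet at one of its own points.

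### 3.1 Proof of Theorem 3.1

**Running Time Analysis.** A round makes at most $n$ calls to WeightedFairlet. Each call has at most $2q^d$ weighted points, and the weights over all calls sum to at most $n$. The remaining work is near-linear. Hence each of the $O(1/\epsilon)$ rounds takes time $\tilde O(nq^{d\gamma})=\tilde O(n^{1+d\epsilon})$.

**Approximation Ratio.** Let $w_i(F)$ be the width of $F$ after rounding at level $i$. It equals $\ell_i$ times the number of level-$i$ grid hyperplanes that separate $F$. For $i\le K$ the shift is uniform modulo $\ell_i$, so a side of length $a$ is crossed by $a/\ell_i$ hyperplanes in expectation. For $i>K$ we have $w_i(F)=0$. Thus every fixed $F\subseteq P$ satisfies
$$\mathbb E[w_i(F)]\le w(F).\tag{2}$$
If $F$ meets two cells of level $i$, then
$$w_i(F)\ge\ell_i\qquad\text{and}\qquad w(F)\le w_i(F)+d\ell_i\le(d+1)\,w_i(F).\tag{3}$$
Put $\beta=\alpha s\sqrt d$. Applying (1) to the rounded points of a level-$i$ cell $C$ gives
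$$w_{i-1}(\mathcal A_C)\le\beta\,w_{i-1}(\mathcal G)\quad\text{for every decomposition $\mathcal G$ of }Q_C.\tag{4}$$
Finally, by the choice of $Q_C$, every balanced $S\subseteq P_C$ satisfies
$$e(P_C)\le|P_C\setminus S|,\qquad\text{and hence}\qquad|S\,\triangle\,Q_C|\le2\,|P_C\setminus S|.\tag{5}$$

Fix an optimal decomposition $\mathcal F^*$ of $P$, independently of the shift. With sums over the cells of level $i$, write
$$w_i^*=w_i(\mathcal F^*),\qquad e_i=\sum_Ce(P_C),\qquad a_i=\sum_Cw_{i-1}(\mathcal A_C),\qquad M=ds^4.$$
The next two claims hold for every shift. The first applies the repair lemma to the optimum.

**Claim 3.3.** *We have $\ell_ie_i\le s\,w_i^*$ for $i\ge0$, and $a_i\le\beta(w_{i-1}^*+Mw_i^*)$ for $i\ge1$.*

*Proof.* For a cell $C$ of level $i$, let $\mathcal F_C^*$ consist of the members of $\mathcal F^*$ contained in $P_C$, and let $x_C=|P_C\setminus\bigcup\mathcal F_C^*|$. By (3), at most $w_i^*/\ell_i$ members of $\mathcal F^*$ meet two such cells, so $\sum_Cx_C\le s\,w_i^*/\ell_i$. By (5), $e(P_C)\le x_C$, which gives the first bound.

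By (5) and Lemma 3.2, $\mathrm{Repair}(\mathcal F_C^*,Q_C)$ has at most $s^3x_C$ new fairlets. After rounding at level $i-1$, each still lies in $C$ and so has width at most $d\ell_i$. Now (4) gives
$$w_{i-1}(\mathcal A_C)\le\beta\big(w_{i-1}(\mathcal F_C^*)+ds^3\ell_i\,x_C\big).$$
Summing over $C$ gives the second bound. ∎

The second claim accounts for the repairs that the algorithm performs.

**Claim 3.4.** *For $i\ge1$ we have $w(\mathcal F_i)-w(\mathcal F_{i-1})\le2Ma_i+Mw_i^*$.*

*Proof.* By (3), the families $\mathcal X_C$ of level $i$ contain at most $a_i/\ell_{i-1}$ fairlets in total, and their total width is at most $(d+1)a_i\le Ma_i$.

For a cell $D$ of level $i-1$ with parent $C$, let $y_D=|P_D\setminus S_D|$. Each point counted here lies in a member of $\mathcal X_C$ or outside $Q_C$. Hence $\sum_Dy_D\le s\,a_i/\ell_{i-1}+e_i$.

By (5) and Lemma 3.2, $\mathrm{Repair}(\mathcal F_D,S_D)$ has at most $s^3y_D$ new fairlets, each of width at most $d\ell_{i-1}$. The repairs therefore add width at most $Ma_i+ds^3\ell_{i-1}e_i$, and the last term is at most $Mw_i^*$ by Claim 3.3. ∎

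**Putting Everything Together.** Since $w(\mathcal F_0)=0$, the two claims and (2) give
$$\mathbb E[w(\mathcal F_L)]\le L\big(2M\beta(1+M)+M\big)\,w(\mathcal F^*)\le3\beta M^2L\,w(\mathcal F^*).$$
By (1), the expected cost of the output is at most $3\alpha d^3s^{10}L\cdot\mathrm{opt}(P)$. This proves Theorem 3.1. ∎

## 4 Dynamic Implementation

Now let $(r,b)=(1,t)$. The set $P$ starts empty, never has more than $n$ points, and always satisfies the assumptions of Section 2. The updates do not depend on the random shift.

**Theorem 4.1.** *For every integer $t>1$, a randomized algorithm explicitly maintains a $(1,t)$-fairlet decomposition of $P\subseteq\mathbb R^d$ with expected approximation ratio $O(d^3t^{12}/\epsilon)$, in amortized time $\tilde O(n^{d\epsilon}t^{O(1)})$ per insertion or deletion. It reports NULL whenever $P$ is unbalanced.*

Theorem 1.2 follows by taking $d=2$ and replacing $\epsilon$ by $\epsilon/3$. We describe the algorithm here and analyze it in Appendix B.

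**Dynamic Algorithm.** As WeightedFairlet we use the flow algorithm of Appendix A, for which $\alpha=t$. Take the grids of Section 3 with a sufficiently large constant $\gamma$, and increase $L$ until $\ell_L>n\ell_K$. We still have $L=O(1/\epsilon)$.

Let $T_i$ be the number of updates since round $i$ was last executed. From the color counts of the cells, maintain
$$V=\frac1{L+1}\sum_{i=0}^L\ell_i\,e_i$$
for the current set $P$. After each update, do the following.

1. Find the least $i$ with $\ell_iT_i>V$. If there is one, undo rounds $L,\dots,\max\{i,1\}$, and execute rounds $i,\dots,L$ on the current set.
2. Report $\mathcal F_L$ if $P$ is balanced, and NULL otherwise.

Round $0$ is never undone. It is executed by replacing each $\mathcal F_C$ with $\mathrm{Repair}(\mathcal F_C,Q_C)$. A round may start from an outdated packing that contains deleted points, which Lemma 3.2 permits. Cells containing such points count as nonempty.

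## A Weighted Fairlet Decomposition

This is the flow algorithm of Chierichetti et al. (2017), extended to weights by Anonymous (2026, Appendix C). It is not needed for Theorem 3.1. We prove it in a form that can list only the fairlets that span several locations.

**Lemma A.1.** *For a balanced set of $m$ weighted points of total weight $W\le n$, a $t$-approximate $(1,t)$-fairlet decomposition can be found in time $\tilde O(\mathrm{poly}(m)+W)$. Its members that contain more than one location can be listed alone in time $\tilde O(\mathrm{poly}(m)+N)$, where $N$ is their total size.*

*Proof.* Let $\mu(u)$ be the weight of $u$. Find a red–blue multigraph of least total length in which $\mu(u)\le\deg(u)\le t\mu(u)$ for every $u$. This is a minimum-cost circulation problem with integer lower and upper bounds on $O(m)$ vertices. If such a problem is feasible, an integral optimum can be found with $\mathrm{poly}(m)$ arithmetic operations (Orlin, 1993).

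Every fairlet of an optimal decomposition splits into stars, each with a hub of the minority color and between $1$ and $t$ leaves of the other color. By the triangle inequality through the fairlet's center, these stars have total length at most $t$ times its cost. So the multigraph exists and has length at most $t\cdot\mathrm{opt}$.

Call $u$ *tight* if $\deg(u)=\mu(u)$. For each red–blue pair in turn, lower its multiplicity until it is zero or an endpoint is tight. Then number the edges at each $u$ consecutively, keeping parallel edges together, and attach edge $j$ to copy $j\bmod\mu(u)$ of $u$.

Every copy now has degree between $1$ and $t$, and every edge has an endpoint of degree $1$. The components are therefore stars with at most $t$ leaves. Centered at their hubs, they form a decomposition of cost at most $t\cdot\mathrm{opt}$.

Using prefix sums of the multiplicities, the graph on the copies can be traversed in $O(\log m)$ time per edge without being built. To list the stars with more than one location, start only from edges of positive length. ∎

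## B Proof of Theorem 4.1

Here $s=t+1$ and $e(S)=\max\{0,-\varphi(S),-\psi(S)\}$, so
$$|e(S)-e(S')|\le t\,|S\,\triangle\,S'|.\tag{6}$$

**Correctness.** After an update is processed, $\ell_iT_i\le V$ for all $i$. Suppose that $P$ is balanced. Then $e_i=0$ for $i>K$, so $V\le n\ell_K<\ell_L$ and $T_L=0$. Thus $\mathcal F_L$ is a decomposition of the current set.

Let $\mathcal F^*$, $w_i^*$ and $V$ refer to the current set. Fix $i\ge1$, and let $P'$ and $P''$ be the point sets at the last executions of rounds $i$ and $i-1$. Every execution of round $i-1$ is followed by one of round $i$. Hence $\mathcal F_i$ was built from the present $\mathcal F_{i-1}$, and
$$|P\,\triangle\,P'|\le T_i\le V/\ell_i,\qquad|P'\,\triangle\,P''|\le T_{i-1}\le V/\ell_{i-1}.$$
The proofs of Claims 3.3 and 3.4 apply to the execution on $P'$ with two changes.

- In Claim 3.3, $\mathcal F_C^*$ consists of the members of $\mathcal F^*$ contained in $P'_C$. Each point of $P\,\triangle\,P'$ leaves at most $s$ further points uncovered, so $\sum_Cx_C\le s(w_i^*+V)/\ell_i$. This replaces $w_i^*$ by $w_i^*+V$ in both claims.
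- In Claim 3.4, $\mathcal F_D$ covers a largest balanced subset of $P''_D$. With $\tau_D=|P'_D\,\triangle\,P''_D|$, inequalities (5) and (6) give
$$\Big|S_D\,\triangle\,\bigcup\mathcal F_D\Big|\le y_D+\tau_D+e(P''_D)\le2y_D+s\tau_D.$$
The terms $s\tau_D$ add width at most $M\ell_{i-1}\sum_D\tau_D\le MV$.

Consequently,
$$w(\mathcal F_i)-w(\mathcal F_{i-1})\le2M\beta\big(w_{i-1}^*+M(w_i^*+V)\big)+M(w_i^*+2V).$$
Claim 3.3 for the current set, together with (2), gives $\mathbb E[V]\le s\,w(\mathcal F^*)$. We still have $w(\mathcal F_0)=0$. Summing over $i$ and applying (1) gives expected ratio $O(\alpha d^3s^{11}L)=O(d^3t^{12}/\epsilon)$.

**Runtime.** We store one packing $\mathcal F$, which the rounds modify in place. Each round $i\ge1$ logs its changes, so undoing it costs no more than executing it did. We also maintain:

- the set $Z=P\,\triangle\,\bigcup\mathcal F$, and a pointer from each covered point to its fairlet;
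- for each cell, the members of $\mathcal F$ inside it with $\varphi>0$, and those with $\psi>0$;
- for each cell and color, its current points in a search tree that supports selection by rank.

A point or fairlet lies in at most $L+1$ cells, so adding or removing one takes time $\tilde O(t)$. With these structures, a repair takes time $\tilde O(t^{O(1)}\delta)$ once the $\delta$ points of the symmetric difference are listed.

**Claim B.1.** *A round that starts with $|Z|=z$ can be executed in time $\tilde O((1+z)\,q^{O(d)}t^{O(1)})$.*

*Proof.* Let $C$ be a cell of the round's level $i$, let $\mathcal G$ consist of the members of $\mathcal F$ inside $C$, and put $z_C=|Z\cap C|$. Since $\bigcup\mathcal G$ is balanced, (6) gives $e(P_C)\le tz_C$, and so $|Q_C\,\triangle\,\bigcup\mathcal G|\le sz_C$. We represent $Q_C$ by listing $P_C\setminus Q_C$. This settles round $0$.

For $i\ge1$, every member of $\mathcal G$ lies in a child of $C$, so $w_{i-1}(\mathcal G)=0$. Using (3), and applying (4) to $\mathrm{Repair}(\mathcal G,Q_C)$, we get
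$$\ell_{i-1}|\mathcal X_C|\le w_{i-1}(\mathcal A_C)\le\beta M\ell_i\,z_C.$$
That is, $|\mathcal X_C|\le\beta Mq\,z_C$. If $z_C=0$, the round changes nothing in $C$, so we visit only the cells that meet $Z$.

In such a cell, Lemma A.1 lists $\mathcal X_C$ from the color counts of $Q_C$ in the children, and selection by rank turns copies into points. The sets $S_D$ need not be listed. Each difference $S_D\,\triangle\,\bigcup\mathcal F_D$ lies in the listed set $(Z\cap C)\cup(P_C\setminus Q_C)\cup\bigcup\mathcal X_C$, and can be extracted from it and passed to the repair. Summing over $C$ proves the claim. ∎

Suppose that level $i$ triggers a recomputation, so that $V<\ell_iT_i$, and put $j=\max\{i-1,0\}$. The minimality of $i$ gives $T_j\le qT_i$. For every $h\ge j$, the definition of $V$ gives
$$e_h\le(L+1)V/\ell_h\le(L+1)\,qT_i.$$

After the undoing we have $\mathcal F=\mathcal F_j$. By (6), the first executed round therefore starts with $|Z|\le e_j+sT_j$. Each later round $h+1$ starts with $|Z|=e_h$. By Claim B.1, the whole recomputation takes time $\tilde O(T_i\,q^{O(d)}t^{O(1)})$.

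Charge this time to the $T_i$ updates since round $i$ was last executed. Each update is charged at most once per level. For a sufficiently large constant $\gamma$, the factor $q^{O(d)}$ is at most $n^{d\epsilon}$, so the amortized update time is $\tilde O(n^{d\epsilon}t^{O(1)})$. ∎
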